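# When Is the Sign of a Proximal Step Enough? Sharp Step-Size Thresholds for signProx

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-bit algorithm signProx moves every coordinate by a fixed amount, in the direction proposed by a proximal-gradient step. Its existing analysis covers only objectives that are smooth and separable. We allow an arbitrary convex regularizer and ask how large the proximal step-size $\gamma$ can be before the signs stop leading to stationarity. For an $L$-smooth, possibly nonconvex data term in $n\ge2$ variables, convergence is guaranteed if and only if $\gamma<1/(L\sqrt{n-1})$. For a convex data term, it is guaranteed in every dimension if and only if $\gamma\le4/L$. In both ranges we prove an $O(1/\sqrt T)$ stochastic rate without momentum or error feedback. Beyond the thresholds, the iterates can escape to infinity on strictly convex problems, even with exact proximals and arbitrarily small sign steps.

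## 1 Introduction

Many problems in imaging and learning ask for a minimizer of
$$f(x)=d(x)+r(x),\qquad x\in\mathbb R^n,$$
where $d$ has an $L$-Lipschitz gradient and $r$ is convex. The proximal-gradient method iterates the mapping
$$\mathsf P(x)=\mathsf{prox}_{\gamma r}(x-\gamma\nabla d(x)). \tag{1}$$
If $f$ is bounded below and $\gamma<2/L$, it drives the *gradient mapping* $\mathsf G(x)=(x-\mathsf P(x))/\gamma$ to zero, whether or not $d$ is convex [1].

To save communication, Xu and Kamilov [2] proposed to keep only the signs of $\mathsf G$. Their algorithm, signProx, extends signSGD [3], and they proved an $O(1/\sqrt T)$ bound on the average of $\|\mathsf G\|_1$. The proof assumes that $|\nabla d(x)_i-\nabla d(y)_i|\le L_i|x_i-y_i|$ for all $x,y$, and likewise for the regularizers. Each partial derivative then depends on a single variable, so the objective is smooth and separable. This excludes constraints, as well as the total-variation penalty in their experiment.

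For a general $r$, convergence is not automatic. Signs of subgradients can fail on nonsmooth convex functions [4], as can their matrix analogues [5]. The mapping $\mathsf G$ is Lipschitz, but it is usually not a gradient, so the descent argument for signSGD does not apply to it. Known remedies change the algorithm by adding error feedback [6, 7], adding momentum [8], or changing the geometry of the proximal [9].

In this paper, we keep the plain sign rule and ask *for which $\gamma$ it works with every convex regularizer*. To our knowledge, this question has not been studied. It cannot be seen in the separable setting, because for a fixed separable $r$ the signs of $\mathsf G$ do not depend on $\gamma$. We find two exact thresholds: $1/(L\sqrt{n-1})$ for nonconvex $d$, in each dimension, and $4/L$ for convex $d$, uniformly over dimensions. We also find the exact threshold for weakly convex $d$ throughout the classical range $\gamma\le2/L$.

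## 2 Main results

We first describe the algorithm, and then state a convergence theorem and its converse.

### 2.1 One-bit updates with two step-sizes

Following [2], let $\mathsf P_k(x)=\mathsf{prox}_{\gamma r_k}(x-\gamma\nabla d(x))$, where $k\in\{1,\dots,K\}$ is drawn from a fixed distribution. The mean $\mathsf P=\mathbb E[\mathsf P_k]$ has the form (1), with $r$ the proximal average of the $r_k$ for the parameter $\gamma$ [10]. As in [2], $f$ and $\mathsf G$ refer to this $r$. The case $K=1$ is deterministic.

> **Algorithm 1: signProx**
>
> **input:** $x^0\in\mathbb R^n$, $\gamma>0$, sign steps $\eta_t>0$, batch sizes $B_t\ge1$
>
> **for** $t=1,2,\dots$
>
> 1. let $\widehat{\mathsf P}$ be the average of $B_t$ fresh independent samples of $\mathsf P_k$
> 2. $x^t\leftarrow x^{t-1}-\eta_t\,\mathsf{sgn}\big(x^{t-1}-\widehat{\mathsf P}(x^{t-1})\big)$

We set $\mathsf{sgn}(0)=1$, so that each entry takes exactly one bit. The algorithm of [2] has $\eta_t=\gamma$. Conversely, Algorithm 1 with a constant $\eta$ is the algorithm of [2] with step $\eta$, applied after multiplying $d$ and the $r_k$ by $\gamma/\eta$.

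The second parameter is necessary for nonsmooth problems. Take $d=0$, let $r$ be the indicator of the origin, and let $\mathbf 1$ be the vector of ones. With $\eta_t=\gamma$ and $x^0=(\gamma/2)\mathbf 1$, we get $\|\mathsf G(x^t)\|_1=n/2$ for all $t$ and all $\gamma$.

Our bounds use the following function, introduced in [11] (see also [12]).

**Definition 1.** The *forward-backward envelope* of $f$ is
$$F(x)=\min_y\Big\{d(x)+\langle\nabla d(x),y-x\rangle+\tfrac1{2\gamma}\|y-x\|_2^2+r(y)\Big\}.$$

It is finite everywhere and satisfies $F\le f$.

### 2.2 Theoretical analysis

**Assumption 1.** Let $n\ge2$, $L>0$, and $0\le\rho\le L$.

(a) The infimum $f^*$ of $f$ is finite.

(b) The function $d$ is differentiable, and both $d+\frac\rho2\|\cdot\|_2^2$ and $\frac L2\|\cdot\|_2^2-d$ are convex.

(c) Each $r_k$ is closed, proper, and convex.

(d) There is a vector $\sigma\ge0$ with $\mathbb E[(\mathsf P_k(x)_i-\mathsf P(x)_i)^2]\le\gamma^2\sigma_i^2$ for all $x$ and $i$.

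The choice $\rho=L$ allows every $L$-smooth $d$, while $\rho=0$ means that $d$ is convex. The regularizers need not be smooth, separable, or finite.

We call $\gamma$ *admissible* if at least one of the following holds:

- **(A)** $\gamma^2\rho L(n-1)<1$ and $\gamma L\le4-\frac2{n-1}$;
- **(B)** $\rho=0$ and $\gamma L\le4$.

For such $\gamma$, define the positive margins
$$\theta=\min\big\{\tfrac12,\;1-\gamma^2\rho L(n-1)\big\},\qquad \kappa=1-\tfrac{\gamma L}4+\tfrac1n .$$

**Theorem 1.** Suppose that Assumption 1 holds and $\gamma$ is admissible. In (a) and (b), let $B_t\ge(\gamma\|\sigma\|_1/(n\eta_t))^2$.

(a) If $\eta_t=\eta$, then for every $T\ge1$,
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\mathsf G(x^{t-1})\|_1\Big]\le\frac{8\Delta}{\theta\eta T}+\frac{C\eta}\gamma,$$
where $\Delta=F(x^0)-f^*+3\gamma\|\mathsf G(x^0)\|_1^2$ and $C=(n/\theta)^{C_0/(\theta\kappa)^2}$ for an absolute constant $C_0$.

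(b) If $\eta_t=\eta\,2^{-\lceil\log_2t\rceil}$, then $\mathsf G(x^t)\to0$ almost surely.

(c) If $\gamma L\sqrt n<1$, then for any constant $\eta$ and $B$,
$$(1-\gamma L\sqrt n)\;\mathbb E\Big[\frac1T\sum_{t=1}^T\|\mathsf G(x^{t-1})\|_1\Big]\le\frac{F(x^0)-f^*}{\eta T}+\frac{2n\eta}\gamma+\frac{2\|\sigma\|_1}{\sqrt B}.$$

Section 5.1 contains the proof. With $\eta=\gamma/\sqrt T$, part (a) gives the rate $O(1/\sqrt T)$ with batches of size $O(T)$, the same orders in $T$ as in [2]. The constant $C$ is large, but it does not depend on the regularizer. It is polynomial in $n$ when the margins are bounded below, for instance when $d$ is convex and $\gamma=1/L$.

**Theorem 2.** Let $n,\rho,L$ be as in Assumption 1, and suppose that either

(a) $\gamma^2\rho L(n-1)>1$, or

(b) $\gamma L>4$ and $n>400/\beta^3$, where $\beta=\min\{1,\gamma L-4\}$.

Then there is a problem satisfying Assumption 1 in which $K=1$, $r$ is the indicator of a line, and $f$ is strictly convex with bounded sublevel sets, such that the following holds. For a nonempty open set of starting points and every sequence $\eta_t>0$,
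$$\inf_t\|\mathsf G(x^t)\|_1>0,\qquad\text{and}\qquad f(\mathsf P(x^t))\to\infty\ \text{ if }\ \sum_t\eta_t=\infty .$$
In the boundary case $\gamma^2\rho L(n-1)=1$, there are a problem satisfying Assumption 1 and a starting point for which $\mathsf G(x^t)$ is a nonzero constant, whatever the sign steps.

This is proved in Section 5.2. Call $\gamma$ *safe* if the conclusion of Theorem 1(b) holds for all problems satisfying Assumption 1 and all starting points. The two theorems give the thresholds.

**Corollary 1.**

1. For $\rho=L$, the step $\gamma$ is safe if and only if $\gamma<1/(L\sqrt{n-1})$.
2. For $\rho=0$, it is safe for all $n\ge2$ if and only if $\gamma\le4/L$.
3. For any $\rho$ and $\gamma L\le4-2/(n-1)$, which includes all $\gamma\le2/L$, it is safe if and only if $\gamma^2\rho L(n-1)<1$.

Theorem 1(c) follows from a one-step estimate for $F$, which gives nothing once $\gamma L\sqrt n\ge1$. To reach the thresholds, we use a potential of the form
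$$V=F+\tfrac{c\gamma}2\|\mathsf G\|_2^2+\tfrac{\lambda\gamma}2\|\mathsf G\|_1^2,$$
in which a drop in the norms of $\mathsf G$ pays for any rise in $F$.

Two known facts motivate this choice. First, for convex $d$ the mapping $\mathsf G$ is monotone up to $\gamma=4/L$, and relaxed uncompressed methods can use any $\gamma<4/L$ [13]. Second, the $\ell_1$-norm of the switching function is a classical Lyapunov function in sliding-mode control [14]. Monotonicity alone does not suffice, however, since the sign flow of a quarter-turn rotation cycles forever. Moreover, in discrete time each sign change perturbs $\|\mathsf G\|_1$ at first order in $\eta$. Lemma 2 below handles this by finding a time scale on which the path of $(\nabla d,\mathsf G)$ encloses little area.

**Remark.** The proof of Theorem 1 applies to any norm $N$ with $\|\cdot\|_2\le N\le\sqrt n\|\cdot\|_2$, in any ambient dimension. The sign is replaced by a maximizer of $\langle\widehat{\mathsf G},s\rangle$ over the dual unit ball, where $\widehat{\mathsf G}=(\mathrm{Id}-\widehat{\mathsf P})/\gamma$. The quantity $\|\sigma\|_1/\sqrt B$ is replaced by a bound on $\mathbb E\,N(\widehat{\mathsf G}-\mathsf G)$. The nuclear norm on $n\times n'$ matrices, $n\le n'$, gives the orthogonalized update used in Muon, without momentum. Placing the examples of Theorem 2(a) and (b) on diagonal matrices shows that the threshold values are the same for this update.

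## 3 Numerical illustration

The nonconvex threshold is visible in an example whose iterates can be computed by hand. Let $n=101$, and consider the orthonormal vectors
$$u=\tfrac1{\sqrt{101}}(1,\dots,1),\qquad w=\tfrac1{\sqrt{101}}(10,-0.1,\dots,-0.1).$$
Let $d(x)=\langle u,x\rangle\langle w,x\rangle$, so that $\rho=L=1$, and let $r$ impose the consensus constraint $x_1=\dots=x_n$. For $x=\xi u+\zeta w$,
$$\mathsf G(x)=\frac\zeta{\sqrt{101}}\Big(1+\frac{10}\gamma,\;1-\frac{0.1}\gamma,\;\dots,\;1-\frac{0.1}\gamma\Big).$$

Start from $x^0=w$ with a constant $\eta$. For $\gamma=0.09$, the signs are $(1,-1,\dots,-1)$. Each step lowers $\zeta$ by $20\eta/\sqrt{101}$ until $|\zeta|<2\eta$, and this bound then persists. For $\gamma=0.11$, all signs are positive. The iterates travel parallel to the feasible line, and $\|\mathsf G\|_1=\sqrt{101}$ forever. The uncompressed method reaches a minimizer in one step in both cases. The change occurs at $\gamma=0.1=1/(L\sqrt{n-1})$.

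## 4 Conclusion

The signs of a proximal-gradient step suffice for every convex regularizer, provided that the step is not too long. The exact limit is $1/(L\sqrt{n-1})$ for nonconvex data terms, and the exact dimension-free limit is $4/L$ for convex ones. For a fixed $n$, our results do not decide every case in the strip $4-2/(n-1)<\gamma L\le4+O(n^{-1/3})$. We also do not expect the constant in Theorem 1(a) to be close to optimal.

## 5 Appendix

Throughout, $|\cdot|$ is the Euclidean norm and $O(\cdot)$ hides only absolute constants. Multiplying $d$ and the $r_k$ by $\gamma$ reduces both theorems to the case $\gamma=1$. This leaves the iterates unchanged and multiplies $f,F,\mathsf G,L,\rho,\sigma$ by $\gamma$. We therefore assume $\gamma=1$.

### 5.1 Proof of Theorem 1

Write $N(x)=\|\mathsf G(x)\|_1$ and $p=n-1$. Admissibility gives $L\le4$.

In case (A), we may assume that $p\rho L\ge1/2$, so that $\theta=1-p\rho L$. Otherwise, raise $\rho$ until $p\rho L=1/2$, raising $L$ along with it once $\rho=L$. This preserves Assumption 1, condition (A), and $\theta$. If $L$ changes, its new value is below $1$, so $\kappa$ keeps at least $3/4$ of its value.

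#### Two-point inequalities

For points $x,x'$, define their *triple* $(v,a,g)$ by
$$v=x'-x,\qquad a=\nabla d(x')-\nabla d(x),\qquad g=\mathsf G(x')-\mathsf G(x).$$

We use a standard fact [15, Theorem 2.1.5]. If $\varphi$ is convex and differentiable and $\frac\ell2|\cdot|^2-\varphi$ is convex, then
$$\tfrac1{2\ell}|\nabla\varphi(y')-\nabla\varphi(y)|^2\le\varphi(y')-\varphi(y)-\langle\nabla\varphi(y),y'-y\rangle\le\tfrac\ell2|y'-y|^2. \tag{2}$$
Denote the middle expression by $D_\varphi$.

We apply (2) to $d+\frac\rho2|\cdot|^2$ at $x,x'$, with $\ell=L+\rho$. We also apply it to the Moreau envelope $\tilde r$ of $r$ at $x-\nabla d(x)$ and $x'-\nabla d(x')$, with $\ell=1$. Since $\nabla\tilde r(x-\nabla d(x))=\mathsf G(x)-\nabla d(x)$, the argument of $\tilde r$ changes by $v-a$ and its gradient changes by $g-a$. Adding the lower bound in (2) to its version with the points exchanged gives
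$$S_d:=\langle a+\rho v,\,Lv-a\rangle\ge0,\qquad S_r:=\langle g-a,\,v-g\rangle\ge0. \tag{3}$$
Thus $a$ lies in the ball with diameter $[-\rho v,Lv]$, and $g$ lies in the ball with diameter $[a,v]$. It follows that
$$|a|\le L|v|,\qquad |g|^2\le|a|^2+|v|^2,\qquad |a|^2+|g|^2\le33|v|^2. \tag{4}$$

Completing the square in Definition 1 gives $F(x)=d(x)-\frac12|\nabla d(x)|^2+\tilde r(x-\nabla d(x))$. Hence
$$F(x')-F(x)=\langle\mathsf G(x),v-a\rangle+D_d+D_{\tilde r}-\tfrac12|a|^2. \tag{5}$$
Define
$$R(x,x')=F(x')-F(x)-\langle\mathsf G(x),v\rangle+\tfrac12\langle\mathsf G(x)+\mathsf G(x'),a\rangle .$$
By (5), $R=D_d+D_{\tilde r}-\frac12|a|^2+\frac12\langle g,a\rangle$. So (2) and (4) give
$$\tfrac12\,q(v,a,g)\le R(x,x')\le15|v|^2, \tag{6}$$
where $q$ is the quadratic form
$$q=\frac{|a+\rho v|^2}{L+\rho}-\rho|v|^2+|g|^2-\langle g,a\rangle=\langle g,v\rangle-S_r-\frac{S_d}{L+\rho}. \tag{7}$$
Finally, the minimum in Definition 1 is attained at $\mathsf P(x)$, and $D_d\le\frac L2|v|^2$. Therefore
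$$F(x)\ge f^*+\tfrac{1-L}2|\mathsf G(x)|^2. \tag{8}$$

#### The potential

The thresholds enter through the following algebraic inequality.

**Lemma 1.** There are $c,\lambda\ge0$, depending only on $n,\rho,L$ and satisfying $L-1\le c+\lambda\le6$, with the following property. If $(v,a,g)$ satisfies (3), $|v|^2\le n$, $|e|\le1$, and $\langle e,v\rangle\ge-1$, then
$$\langle e,v-a+cg\rangle-\lambda q\le-\tfrac\theta4+2(1+\langle e,v\rangle)-c_0\lambda\theta\kappa\,(|a|^2+|g|^2), \tag{9}$$
where $c_0>0$ is an absolute constant.

*Proof.* It suffices to find $H\ge0$ such that
$$\langle e,v-a+cg\rangle-\lambda q\le-\tfrac\theta2+2(1+\langle e,v\rangle)-H, \tag{10}$$
$$\lambda\kappa(|a|^2+|g|^2)=O(1+H), \tag{11}$$
because $\theta/4+H\ge\theta(1+H)/4$.

*Case (B).* Take $c=2$ and $\lambda=4$, and put $b=g-a/2$. Then $q=|b|^2+(\frac1L-\frac14)|a|^2$, so
$$\langle e,2g-a\rangle-4q\le2|b|-4|b|^2-(\tfrac4L-1)|a|^2\le\tfrac12-H,$$
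where $H=2|b|^2+(1-\frac L4)|a|^2$. This gives (10). We obtain (11) from $(1-\frac L4)(|a|^2+|g|^2)=O(H)$ and $(|a|^2+|g|^2)/n\le33$.

*Case (A).* Take
$$\nu=\frac p{2n},\qquad\mu=\nu\Big(L-\rho+\frac2p\Big),\qquad c=\frac{\mu n}p,\qquad\lambda=\frac{\mu(p-1)}p .$$
Condition (A) gives $\lambda\le\mu\le4\nu\le2$, and $c+\lambda=2\mu\le4$. The bound $2\mu\ge L-1$ is clear if $L\le1$. If $L>1$, then $p\rho<1$ and $L\le n+1$, so
$$n(2\mu+1-L)=n+2-L-p\rho>0 .$$

We also have $\lambda\le\nu(L+\rho)$. Indeed, this is equivalent to $L+(2p-1)\rho\ge2(p-1)/p$, and $p\rho L\ge\frac12$ gives
$$L+(2p-1)\rho\ge2\sqrt{(2p-1)\rho L}\ge2\sqrt{1-\tfrac1{2p}}\ge2\big(1-\tfrac1p\big).$$
By (3) and (7), it follows that $-\lambda q\le-\lambda\langle g,v\rangle+\mu S_r+\nu S_d$.

Put $y=(ne+v)/p$. The parameters satisfy
$$ce+(\mu-\lambda)v=\mu y,\qquad e+\big(\mu-\nu(L-\rho)\big)v=2\nu y.$$
Expanding $S_r$ and $S_d$ therefore gives the identity
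$$\langle e,cg-a\rangle-\lambda\langle g,v\rangle+\mu S_r+\nu S_d=\nu|y|^2+\nu\rho L|v|^2-H,$$
where
$$H=\mu\Big|g-\frac{a+y}2\Big|^2+\Big(\nu-\frac\mu4\Big)|a+y|^2\ge0 .$$
Since $|e|\le1$ and $|v|^2\le n$,
$$\nu|y|^2\le\frac12+\frac{1+\langle e,v\rangle}p,\qquad \nu\rho L|v|^2\le\frac{p\rho L}2=\frac{1-\theta}2 .$$
Adding $\langle e,v\rangle$ proves (10).

For (11), let $\kappa'=1-\frac L4-\frac1{2p}\in[0,1]$. Then $\nu-\mu/4\ge\nu\kappa'$ and $|y|\le4$, so $\lambda\kappa'(|a|^2+|g|^2)=O(1+H)$. The bounds $\kappa\le\kappa'+2/n$ and $|a|^2+|g|^2\le33n$ finish the proof. ∎

With these constants, set $V=F+\frac c2|\mathsf G|^2+\frac\lambda2N^2$. By (8) and $|\mathsf G|\le N$,
$$f^*\le V\le F+3N^2. \tag{12}$$

#### A discrete chain rule

Let $\varepsilon\in(0,\frac12]$ be a number to be chosen later. Let $m_0$ be the least power of two with $m_0\ge n/\varepsilon$, and set
$$J=\big\lceil\varepsilon^{-2}\ln(9n/\varepsilon^2)\big\rceil,\qquad M=2^Jm_0^2 .$$

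Consider any path $x_0,\dots,x_M$ with $x_{t+1}=x_t-\eta s_t$ and $s_t\in[-1,1]^n$. Here subscripts denote time, and we write $\mathsf G_t$ and $N_t$ for the values at $x_t$. By (4),
$$\|\mathsf G_{t+1}-\mathsf G_t\|_1\le6n\eta. \tag{13}$$
The sign errors are $\delta_t=N_t-\langle\mathsf G_t,s_t\rangle\ge0$, with mean $\bar\delta=\frac1M\sum_{t<M}\delta_t$.

The *velocity* of the window $[t,t+m]$ is the triple of $x_t,x_{t+m}$ divided by $m\eta$. It satisfies (3), and its first component lies in $[-1,1]^n$. For a quantity attached to windows of length $m$, write $\mathrm{Av}_m=\frac1M\sum_{t=0}^{M-m}$. Inside $\mathrm{Av}_m$, the symbols $v,a,g,q$ refer to the velocity. Let $E_m=\mathrm{Av}_m[|a|^2+|g|^2]\le33n$.

**Lemma 2.** For every such path there is an integer $m$ with $m_0\le m\le M/m_0$ and
$$\mathrm{Av}_m[q]\le\frac{N_0-N_M}{M\eta}+O(\varepsilon)\Big(1+E_m+\frac{\bar\delta}{n\eta}\Big).$$

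The proof splits an area into triangles, as in Young integration [16], and selects a scale by a pigeonhole argument of the kind used for affine approximation of Lipschitz maps [17].

*Proof. Step 1: areas.* Let $z_t=(\nabla d(x_t),\mathsf G_t)$. Define $(a,g)\wedge(a',g')=\langle g,a'\rangle-\langle g',a\rangle$, so that $|z\wedge z'|\le|z||z'|$. Put
$$I(i,j)=\tfrac12\langle\mathsf G_i+\mathsf G_j,\nabla d(x_j)-\nabla d(x_i)\rangle,\qquad A(t,m)=I(t,t+m)-\sum_{j=t}^{t+m-1}I(j,j+1),$$
and $\alpha_m=\mathrm{Av}_m[|A(t,m)|]/(m\eta)^2$. Direct expansion shows that
$$I(i,l)-I(i,j)-I(j,l)=-\tfrac12(z_j-z_i)\wedge(z_l-z_j). \tag{14}$$
Hence $A(t,m)=-\frac12\sum_{j=t}^{t+m-1}(z_j-z_t)\wedge(z_{j+1}-z_j)$, and (4) gives $\alpha_m\le33n/4$.

Let $\omega,\omega'$ be the $(a,g)$-velocities of the two halves of a window of length $2m$, and let $\omega_\pm=(\omega\pm\omega')/2$. By (14),
$$A(t,2m)=A(t,m)+A(t+m,m)-\tfrac12(m\eta)^2\,\omega\wedge\omega',$$
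and $|\omega\wedge\omega'|=2|\omega_+\wedge\omega_-|\le\varepsilon|\omega_+|^2+|\omega_-|^2/\varepsilon$. We have $\mathrm{Av}_{2m}[|\omega_+|^2]=E_{2m}$, and the parallelogram law gives $\mathrm{Av}_{2m}[|\omega_-|^2]\le E_m-E_{2m}$. Thus $E_{2m}\le E_m$ and
$$\alpha_{2m}\le\frac{\alpha_m}2+\frac\varepsilon8E_m+\frac{E_m-E_{2m}}{8\varepsilon}. \tag{15}$$

*Step 2: a scale with small area.* We claim that some $m\in\{m_0,2m_0,\dots,2^Jm_0\}$ satisfies
$$\alpha_m\le\varepsilon(1+E_m). \tag{16}$$
Suppose not, and let $\Phi_m=\alpha_m+E_m/(8\varepsilon)$. At each of these scales, $\varepsilon E_m<\alpha_m$ and $\varepsilon<\Phi_m\le3\alpha_m/(8\varepsilon^2)$. So (15) gives
$$\Phi_{2m}\le\Phi_m-\tfrac38\alpha_m\le(1-\varepsilon^2)\Phi_m .$$
Since $\Phi_{m_0}\le9n/\varepsilon$, the choice of $J$ gives $\Phi_{2^Jm_0}\le\varepsilon$, a contradiction.

*Step 3: telescoping.* Fix $m$ satisfying (16). The definition of $R$ gives
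$$R(x_t,x_{t+m})=\sum_{j=t}^{t+m-1}\Big[R(x_j,x_{j+1})+\eta\langle\mathsf G_t-\mathsf G_j,s_j\rangle\Big]+A(t,m).$$
We have $\langle\mathsf G_t-\mathsf G_j,s_j\rangle\le N_t-N_j+\delta_j$. By (6), the velocity of this window therefore satisfies
$$q\le\frac2{m^2\eta}\sum_{h=0}^{m-1}(N_t-N_{t+h}+\delta_{t+h})+\frac{30n}m+\frac{2|A(t,m)|}{(m\eta)^2}.$$

Now apply $\mathrm{Av}_m$. By cancellation and (13),
$$\sum_{t=0}^{M-m}(N_t-N_{t+h})=h\big(N_0-N_M+O(mn\eta)\big).$$
Since $|N_0-N_M|\le6nM\eta$, the terms involving $N$ contribute
$$\frac{N_0-N_M}{M\eta}+O\Big(\frac nm+\frac{nm}M\Big).$$
The sign errors contribute at most $2\bar\delta/(m\eta)$, and the areas contribute $2\alpha_m$. The lemma follows from (16), $n/m\le\varepsilon$, and $nm/M\le\varepsilon$. ∎

#### Descent over a block

Let $\tau=M\eta$, and let $(\bar v,\bar a,\bar g)$ be the velocity of $[0,M]$. By (4), (6), and (13),
$$V(x_M)-V(x_0)\le\tau\langle\mathsf G_0,\bar v-\bar a+c\bar g\rangle+\lambda N_0(N_M-N_0)+O(n^2\tau^2). \tag{17}$$

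Suppose that $N_0>0$, and put $e=\mathsf G_0/N_0$. Since $\|e\|_1=1$, Lemma 1 applies to $e$ and the velocity of any window. Take $m$ from Lemma 2. All but at most $2m$ steps lie in exactly $m$ windows of length $m$. Hence $\mathrm{Av}_m[(v,a,g)]$ is within $O(\sqrt n\,m/M)=O(\varepsilon)$ of $(\bar v,\bar a,\bar g)$, and $\mathrm{Av}_m[1]=1+O(\varepsilon)$. Averaging (9) and using Lemma 2, we get
$$\begin{aligned}\langle e,\bar v-\bar a+c\bar g\rangle+\lambda\frac{N_M-N_0}\tau\le{}&-\frac\theta4+2(1+\langle e,\bar v\rangle)\\&+\lambda\big(O(\varepsilon)-c_0\theta\kappa\big)E_m+O(\varepsilon)\Big(1+\frac{\bar\delta}{n\eta}\Big).\end{aligned}$$

Choose $\varepsilon=c_1\theta\kappa$ with a sufficiently small absolute constant $c_1>0$. The term with $E_m$ is then nonpositive, and the last term is at most $\frac\theta{24}(1+\bar\delta/(n\eta))$. By (13), we also have
$$N_0(1+\langle e,\bar v\rangle)=\frac1M\sum_{t<M}\big(N_0-\langle\mathsf G_0,s_t\rangle\big)\le\bar\delta+12n\tau .$$
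Multiplying the averaged inequality by $\tau N_0$ and substituting into (17) yields
$$V(x_M)-V(x_0)\le-\frac{\theta\tau N_0}{24}\Big(5-\frac{\bar\delta}{n\eta}\Big)+2\tau\bar\delta+O(n^2\tau^2). \tag{18}$$
If $N_0=0$, this follows directly from (17). Inequality (18) holds for every path and no longer involves the path-dependent scale $m$.

For Algorithm 1, $s_t=\mathsf{sgn}(\widehat{\mathsf G}_t)$, where $\widehat{\mathsf G}_t=x_t-\widehat{\mathsf P}(x_t)$. Thus $\delta_t\le2\|\widehat{\mathsf G}_t-\mathsf G_t\|_1$. Assumption 1(d) and Jensen's inequality give, for a batch of size $B$,
$$\mathbb E[\delta_t\mid\text{past}]\le2\|\sigma\|_1/\sqrt B. \tag{19}$$
In parts (a) and (b), this is at most $2n\eta$. Conditioning (18) on the past at the start of the block gives
$$\mathbb E[V(x_M)-V(x_0)\mid\text{past}]\le-\tfrac18\theta\tau N_0+O(n^2\tau^2). \tag{20}$$

#### The three conclusions

*Part (a).* Sum (20) over $Q=\lceil T/M\rceil$ blocks, continuing the algorithm past $T$ if necessary. By (12),
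$$\sum_{j<Q}\mathbb E\,N(x^{jM})\le\frac{8\Delta}{\theta\tau}+O\Big(\frac{Qn^2\tau}\theta\Big).$$
Within a block, $N$ exceeds its initial value by at most $6n\tau$. Since $Q\le T$,
$$\frac1T\sum_{t=1}^T\mathbb E\,N(x^{t-1})\le\frac{8\Delta}{\theta\eta T}+O\Big(\frac{n^2M^2\eta}\theta\Big).$$
Finally, $1/n\le\kappa\le3/2$ and $n/\theta\ge4$, so the definition of $M$ gives $M\le(n/\theta)^{O(1/(\theta\kappa)^2)}$. This yields the stated $C$.

*Part (b).* Since $M$ is a power of two, $\eta_t$ is constant on each block $jM<t\le(j+1)M$ with $j\ge1$. Summing (20), and using (12), (13), and $\sum_t\eta_t^2<\infty$, shows that $\sum_t\eta_tN(x^{t-1})$ has finite expectation. It is therefore finite almost surely. By (13),
$$|N(x^t)^2-N(x^{t-1})^2|\le12n\eta_tN(x^{t-1})+36n^2\eta_t^2,$$
so $N(x^t)$ converges almost surely. Its limit is zero because $\sum_t\eta_t=\infty$.

*Part (c).* Here we use the original $L$, which is below $1$. By (2), (4), and (5),
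$$F(x')-F(x)\le\langle\mathsf G(x),v-a\rangle+\tfrac{L+1}2|v|^2-\langle v,a\rangle\le\langle\mathsf G(x),v-a\rangle+2|v|^2.$$
For one step of the algorithm, the right side is at most $-\eta(1-L\sqrt n)N_t+\eta\delta_t+2n\eta^2$. Summing over $t$ and applying (8) and (19) proves the claim. ∎

### 5.2 Proof of Theorem 2

Let $e_1$ be the first standard basis vector, and define the orthonormal vectors
$$u=\frac{\mathbf 1}{\sqrt n},\qquad w=\frac{e_1-\mathbf 1/n}{\sqrt{1-1/n}} .$$
The first entry of $w$ is positive, and the others equal $-1/\sqrt{n(n-1)}$. Hence
$$\alpha u+\alpha'w\ \text{ has positive entries whenever }\ 0\le\alpha'<\alpha\sqrt{n-1}. \tag{21}$$

*Part (a).* Write $\xi=\langle u,x\rangle$ and $\zeta=\langle w,x\rangle$. Let $r$ be the indicator of $\mathbb Ru$, and for $\varepsilon\in[0,1]$ let
$$d(x)=(1-\varepsilon)\Big(\sqrt{\rho L}\;\xi\zeta+\frac{L-\rho}2\zeta^2\Big)+\varepsilon\rho\sqrt{1+\xi^2}.$$
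The Hessian of the quadratic in parentheses has nonzero eigenvalues $L$ and $-\rho$. The Hessian of $\rho\sqrt{1+\xi^2}$ has its eigenvalues in $[0,\rho]$. So Assumption 1(b) holds. On its domain, $f(\xi u)=\varepsilon\rho\sqrt{1+\xi^2}$, which is strictly convex and coercive for $\varepsilon>0$.

On the line $w+\mathbb Ru$,
$$\mathsf G(x)=w+\Big((1-\varepsilon)\sqrt{\rho L}+\frac{\varepsilon\rho\,\xi}{\sqrt{1+\xi^2}}\Big)u .$$
Since $\rho L(n-1)>1$, we can choose $\varepsilon>0$ with $(1-\varepsilon)\sqrt{\rho L}-\varepsilon\rho>1/\sqrt{n-1}$. By (21), all entries of $\mathsf G$ then lie between two positive constants on this line. As $\mathsf G$ is Lipschitz, the same holds on an open tube of constant radius around it.

From any point of the tube, the algorithm moves in the direction $-\mathbf 1$, and so it stays in the tube. This gives $\inf_t\|\mathsf G(x^t)\|_1>0$. If $\sum_t\eta_t=\infty$, then $\mathsf P(x^t)=x^t-\mathsf G(x^t)$ tends to infinity along $\mathbb Ru$, and $f(\mathsf P(x^t))\to\infty$.

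*The boundary case.* If $\rho L(n-1)=1$, take $\varepsilon=0$ and $x^0=w$. Then $f^*=0$. On $w+\mathbb Ru$, the gradient mapping equals $w+u/\sqrt{n-1}$, a positive multiple of $e_1$. By our convention its sign is $\mathbf 1$, so the iterates stay on this line.

*Part (b).* We first work in $\mathbb R^2$. Let $r$ be the indicator of the first axis, and let
$$d(x)=\tfrac12\langle h,x\rangle^2,\qquad h=\big(\sqrt{\beta/2},\ \sqrt{4+\beta/2}\,\big).$$
The function $d$ is convex, $|h|^2=4+\beta\le L$, and $f(\xi,0)=\beta\xi^2/4$. The gradient mapping is the linear map $\mathsf G(x)=(h_1\langle h,x\rangle,\,x_2)$.

For $z=(1,-h_1h_2/2)$, we have $z_2^2=\frac\beta2(1+\frac\beta8)$ and $\mathsf G(z)=\big(-\frac\beta2(1+\frac\beta4),\,z_2\big)$. Since $\beta\le1$,
$$\langle z,\mathsf G(z)\rangle=-\frac{\beta^2}{16},\qquad|z|^2\le\frac{25}{16},\qquad|\mathsf G(z)|^2\le\beta .$$
The angle $\phi$ between $z$ and $-\mathsf G(z)$ is therefore acute, with $\cos^2\phi\ge\beta^3/400>1/n$. Equivalently, $\tan\phi<\sqrt{n-1}$.

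Identify $\mathbb R^2$ isometrically with the span of $u$ and $w$, so that $z$ points along $u$ and $-\mathsf G(z)$ points along $u\cos\phi+w\sin\phi$. Define $d$ on $\mathbb R^n$ by the same formula, and let $r$ be the indicator of the same line. The gradient mapping is still linear and agrees with the planar one on this span. By (21), $\mathsf G(-\mathbf 1)$ has positive entries.

The open cone on which all entries of $\mathsf G$ are positive is thus nonempty. For every starting point in it, induction gives
$$x^t=x^0-\Big(\sum_{j\le t}\eta_j\Big)\mathbf 1,\qquad\mathsf G(x^t)=\mathsf G(x^0)+\Big(\sum_{j\le t}\eta_j\Big)\mathsf G(-\mathbf 1).$$
In particular, $\|\mathsf G(x^t)\|_1\ge\|\mathsf G(x^0)\|_1>0$. Finally, $\mathsf P$ is linear and $\mathsf P(z)=z-\mathsf G(z)\ne0$, so $\mathsf P(\mathbf 1)\ne0$. Hence $f(\mathsf P(x^t))\to\infty$ whenever $\sum_t\eta_t=\infty$. ∎
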